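# Community Bail Funds with Returns: How Far Blocking Can Outperform Partial Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community bail fund that cannot cover a request may block it or pay out whatever it has. Zhang and Pender showed that, if bail is never returned, partial fulfillment always has at least as much money committed as blocking. We determine how much of this ordering survives returns when trial times have a decreasing failure rate, as exponential ones do. For every sequence of donations and requests, partial fulfillment with $z$ times the capital commits and lends, in expectation, at least a fraction $1-e^{-z}$ of what any nonanticipating policy does. For every $z>0$, blocking shows that this fraction cannot be improved, with exponential trial times for committed money and Pareto trial times for total lending. We then construct funds with Poisson arrivals in which the long-run average balance under partial fulfillment exceeds that under blocking by an arbitrarily large factor. These funds have two bail amounts, rare donations, rare forfeitures and nearly constant trial times.

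## 1 Introduction

### 1.1 Background: Ordering of Bail Fund Policies

A community bail fund (CBF) posts bail out of donations and recovers the money, less a poundage fee, after trial. Gunluk, Zhang and Pender [8] introduced a stochastic model of its balance. Zhang and Pender [11] compared two rules for a request that exceeds the balance: *blocking* refuses it, and *partial fulfillment* pays out the entire balance. Without returns, they prove that $M^B(t)\ge M^P(t)$ on every sample path, so partial fulfillment leaves less money idle. With returns, their ordering theorem omits blocking, and they give a path on which blocking and the Skorokhod approximation of partial fulfillment cross [11, Section 6].

One might hope to recover the ordering by taking expectations, by giving partial fulfillment more capital, or by averaging over time. We show that each attempt fails, and we find the exact loss for the first two under a decreasing failure rate (DFR).

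1. For DFR trial times, partial fulfillment with $z$ times the capital achieves a fraction $1-e^{-z}$ of any policy's expected committed money and expected lending (Theorem 4).
2. Blocking attains this bound in the limit, for every $z$ (Theorem 8). The exact constant at equal capital is therefore $1-1/e$, and no finite multiple of the capital restores the ordering.
3. With Poisson arrivals and suitable non-DFR trial times, the ratio of the long-run average balances can be arbitrarily large in blocking's favor (Theorem 13).

The common cause is that all the money posted for one defendant comes back at one moment. A partial payment ties the whole balance to a single trial date, while blocking can spread it over many.

### 1.2 Connection to Reusable Resources and Operations Research

A CBF allocates a reusable resource. For unit requests and several resources, Gong et al. [6] prove that greedy allocation is $1/2$-competitive. Baek and Wang [2] and Bei, Tang and Wu [3] obtain improvements, also for unit requests. Goyal, Iyengar and Udwani [7] obtain $1-1/e$ for an algorithm that handles multi-unit requests with a shared duration, provided that requests are small relative to capacity. Those constants reflect the choice among resources. Here there is one resource, requests have any size, and the loss comes from shared return times. We know of no earlier sharp bound in this setting.

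We differentiate with respect to capital, which resembles the ranking of identical units in [7]. The resulting differential inequality has the form familiar from greedy submodular maximization [10]. Lemma 3 is a form of Kaluza's sign theorem [9]; see [1, 5] for related results on nonuniform grids. Section 5 exploits the recurrence of Cauchy-type random walks [4]. We prove the versions that we use.

## 2 Constructing the Models

### 2.1 Inputs and Policies

The *input* consists of the cumulative capital $A(t)$, meaning initial capital plus donations, and requests of sizes $b_j>0$ at strictly increasing, locally finite times $a_j\ge0$. Request $j$ carries a *mark* $(p_j,s_j)$, where $p_j\in[0,1]$ is the poundage and $s_j>0$ is the trial time. The marks are i.i.d., and $p_j$ is independent of $s_j$. We write $p^*=\mathbb E p_j$ and let $F_s$ be the distribution function of $s_j$.

In Sections 3 and 4 the input is deterministic and arbitrary, as the pathwise orderings of [11] allow. By conditioning, the guarantees of Section 3 also hold for any random input independent of the marks, including the Poisson and exponential input of [11].

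A *policy* $\pi$ lends $x_j^\pi\in[0,b_j]$ at time $a_j$ and recovers $(1-p_j)x_j^\pi$ at time $a_j+s_j$. Donations and returns at time $a_j$ are credited before the decision. Define

$$
I_j(t)=1-(1-p_j)\mathbf 1\{a_j+s_j\le t\},\qquad
X^\pi(t)=\sum_{a_j\le t}x_j^\pi I_j(t),\qquad
L^\pi(t)=\sum_{a_j\le t}x_j^\pi .
$$

The *committed money* $X^\pi$ is the money on loan or lost to the courts, and the balance is $M^\pi=A-X^\pi$. We require that $M^\pi\ge0$ and that $x_j^\pi$ be independent of $(p_j,s_j)$. A policy may know the whole input in advance. Independence gives

$$
\mathbb E X^\pi(t)=\sum_{a_j\le t}K(t-a_j)\,\mathbb E x_j^\pi,
\qquad K(u):=1-(1-p^*)F_s(u). \tag{1}
$$

The kernel $K$ is nonincreasing and $K(0)=1$. Trial times are *DFR* if $1-F_s$ is positive and log-convex on $[0,\infty)$. Then $K=p^*+(1-p^*)(1-F_s)$ is also positive and log-convex, because log-convexity is preserved by sums.

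### 2.2 Blocking and Partial Fulfillment

Let $W_j$ be the balance available to request $j$. Blocking, denoted $B$, lends $b_j\mathbf 1\{b_j\le W_j\}$. Partial fulfillment, denoted $P$, lends $b_j\wedge W_j$. These are the blocking and the realistic partial fulfillment models of [11].

The superscript $P,z$ denotes partial fulfillment run with capital $zA(t)$ and the same requests. Without returns $X^\pi=L^\pi$, and the ordering of [11] reads $X^P\ge X^B$.

### 2.3 Notation

| Symbol | Meaning |
|---|---|
| $A(t)$ | initial capital plus donations |
| $M^\pi,\ X^\pi,\ L^\pi$ | balance, committed money, total lending |
| $K(u)$ | mean fraction of a loan not recovered after time $u$ |
| $W_j(z),\ x_j(z)$ | available balance and loan at request $j$ under $P,z$ |
| $y_j(z),\ Y_j(z)$ | $\mathbb E x_j(z)$ and $\mathbb E X^{P,z}(a_j)$ |
| $\ell_j$ | $\mathbb E x_j^\pi$ for the comparison policy $\pi$ |

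## 3 Ordering in Expectation

In this section, we prove the $1-e^{-z}$ guarantee in three steps:

1. Bound the probability of running out of money by the marginal effect of capital.
2. Use log-convexity to carry an advantage from earlier requests to later times.
3. Integrate a differential inequality in $z$, one request at a time.

### 3.1 Supporting Lemmas

**Lemma 1** (Monotonicity in Capital). *For each $j$, the functions $W_j(z)$ and $x_j(z)$ vanish at $z=0$. They are nondecreasing and Lipschitz in $z$, with a deterministic Lipschitz constant.*

*Proof.* We have $W_1=zA(a_1)$, $x_j=b_j\wedge W_j$, and

$$
W_j=(W_{j-1}-b_{j-1})^+ +z\big(A(a_j)-A(a_{j-1})\big)+\sum_{i<j}(1-p_i)x_i\mathbf 1\{a_{j-1}<a_i+s_i\le a_j\}.
$$

The claims follow by induction on $j$. ∎

**Lemma 2** (Marginal Capital). *For almost every $z>0$,*

$$
Y_j'(z)\ge A(a_j)\,\mathbb P\big(x_j(z)<b_j\big).
$$

*Proof.* By Lemma 1, $Y_j$ is Lipschitz. Fix a point $z$ at which it is differentiable. For $h>0$, the quotient $\big(X^{P,z+h}(a_j)-X^{P,z}(a_j)\big)/h$ is nonnegative by Lemma 1. If $W_j(z)<b_j$, then $W_j(z+h)<b_j$ for small $h$. Both funds are then empty after request $j$, so the quotient equals $A(a_j)$. Fatou's lemma completes the proof. ∎

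**Lemma 3** (Nonnegative Weights). *Assume DFR trial times, and let $a_1<\dots<a_r\le t$. Let either $g_i=K(t-a_i)$ for all $i$, or $g_i=1$ for all $i$. Then there are $w_1,\dots,w_r\ge0$ such that, for all real $\delta_1,\dots,\delta_r$,*

$$
\sum_{i\le r}g_i\delta_i=\sum_{j\le r}w_j\sum_{i\le j}K(a_j-a_i)\delta_i .
$$

*Proof.* Define $w_i=g_i-\sum_{j>i}w_jK(a_j-a_i)$ for $i=r,r-1,\dots,1$. This gives the identity, and $w_r=g_r>0$.

For $h>0$, the ratio $K(u+h)/K(u)$ is at most one and is nondecreasing in $u$. Hence, for either choice of $g$ and all $i<j\le r$,

$$
K(a_j-a_i)\le \frac{g_i}{g_{i+1}}K(a_j-a_{i+1}).
$$

If $w_{i+1},\dots,w_r\ge0$, it follows that

$$
w_i\ge g_i-\frac{g_i}{g_{i+1}}\sum_{j\ge i+1}w_jK(a_j-a_{i+1})=0. \qquad ∎
$$

### 3.2 Ordering for DFR Trial Times

**Theorem 4** (Ordering with Returns). *Assume DFR trial times. For every input, poundage distribution, policy $\pi$, time $t$ and $z>0$,*

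$$
\mathbb E X^{P,z}(t)\ge(1-e^{-z})\,\mathbb E X^\pi(t),
\qquad
\mathbb E L^{P,z}(t)\ge(1-e^{-z})\,\mathbb E L^\pi(t).
$$

*Proof.* Put $\delta_j(z)=y_j(z)-(1-e^{-z})\ell_j$. By (1),

$$
D_j(z):=\sum_{i\le j}K(a_j-a_i)\delta_i(z)=Y_j(z)-(1-e^{-z})\,\mathbb E X^\pi(a_j).
$$

Each $D_j$ is Lipschitz and $D_j(0)=0$. We show by induction on $j$ that $D_j(z)\ge0$ for all $z$.

Suppose that this holds for all $i<j$. Lemma 3, with $t=a_j$ and $r=j-1$, expresses $D_j-\delta_j$ as a nonnegative combination of $D_1,\dots,D_{j-1}$. For $j=1$ this difference is zero. Thus

$$
D_j\ge\delta_j. \tag{2}
$$

If $\ell_j=0$, then $\delta_j\ge0$ and the step is complete. Otherwise $A(a_j)>0$, and we set $\theta=\ell_j/A(a_j)>0$. Since $\ell_j\le b_j$, Lemma 2 gives

$$
y_j\ge\ell_j\,\mathbb P\big(x_j(z)=b_j\big)\ge\ell_j-\theta Y_j'
$$

for almost every $z$. The balance of $\pi$ is nonnegative, so

$$
Y_j'=D_j'+e^{-z}\,\mathbb E X^\pi(a_j)\le D_j'+e^{-z}A(a_j).
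$$

These two inequalities give $\delta_j\ge-\theta D_j'$. With (2), we obtain $D_j+\theta D_j'\ge0$ almost everywhere. Hence $e^{z/\theta}D_j(z)$ is nondecreasing. It vanishes at zero, which completes the induction.

Finally, apply Lemma 3 to all requests up to time $t$. Both $\sum_iK(t-a_i)\delta_i$ and $\sum_i\delta_i$ are nonnegative combinations of the $D_j$. These are the two claims. ∎

Setting $z=1$ and $X=A-M$ gives a comparison of the two balances.

**Corollary 5** (Ordering of the Balances). *For DFR trial times and every input,*

$$
\mathbb E M^P(t)\le\Big(1-\frac1e\Big)\mathbb E M^B(t)+\frac1e A(t).
$$

### 3.3 General Trial Times

For committed money, some assumption on the trial times is necessary. Take $A\equiv1$, $p_j\equiv0$ and $s_j\equiv2$, with a request of size $z+1$ at time 1 and one of size 1 at time 2. Then $X^{P,z}(3)=0$ and $X^B(3)=1$. This is the effect seen in the example of [11].

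For total lending, the following analogue of the factor $1/2$ in [6] always holds.

**Proposition 6.** *For every trial time distribution, input and policy, $\mathbb E L^{P,z}(t)\ge\frac z{1+z}\mathbb E L^\pi(t)$.*

*Proof.* Let $c=z/(1+z)$, $\delta_j=y_j-c\ell_j$ and $\Delta_j=\sum_{i\le j}\delta_i$. Suppose that $j$ is the first index with $\Delta_j<0$. Then $\delta_j<0$, so $A(a_j)>0$. Summation by parts gives

$$
Y_j-c\,\mathbb E X^\pi(a_j)=\Delta_j-\sum_{i<j}\big(K(a_j-a_{i+1})-K(a_j-a_i)\big)\Delta_i<0.
$$

Therefore $zA(a_j)\,\mathbb P(x_j(z)<b_j)\le Y_j<cA(a_j)$. Since $c/z=1-c$, request $j$ is paid in full with probability greater than $c$. This gives $y_j\ge c\ell_j$, a contradiction. ∎

## 4 Sharpness of the Ordering

In this section, we show that blocking attains both bounds of Theorem 4 in the limit. Fix $z>0$ and a large integer $m$, and consider inputs of the following form.

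- The capital is $n=m+m^{2/3}+1$, and there are no donations.
- Request 0 arrives at time 0 and has size $(z+1)n$.
- Requests $1,\dots,J$ have size one and arrive at times $0<a_1<\dots<a_J$.

We take $p_j\in\{0,1\}$, so that each loan is either returned in full or forfeited.

**Lemma 7** (One Oversized Request). *Suppose that*

$$
\sum_{1\le i<j}K(a_j-a_i)\le m\qquad(1\le j\le J). \tag{3}
$$

*Then $x_0^B=0$ and $x_0(z)=zn$. For $j\ge1$,*

$$
\mathbb E x_j^B\ge1-m^{-1/3},\qquad y_j(z)\le1-K(a_j).
$$

*Proof.* The statements about request 0 are immediate. Blocking refuses request $j$ only if $\sum_{1\le i<j}I_i(a_j)>m+m^{2/3}$. This is a sum of independent Bernoulli variables, with mean and variance at most $m$. By Chebyshev's inequality, the event has probability at most $m^{-1/3}$.

Under $P,z$, the fund is empty until loan 0 returns. That loan has returned by time $a_j$ with probability $1-K(a_j)$. ∎

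**Theorem 8** (Blocking Attains the Bounds). *Fix $z>0$ and $\varepsilon>0$.*

*(a) For exponential trial times and zero poundage, there are an input and a time $t$ such that*

$$
\mathbb E X^{P,z}(t)<(1-e^{-z}+\varepsilon)\,\mathbb E X^B(t).
$$

*(b) For every $p^*<e^{-z}$, there are a poundage distribution with mean $p^*$, a Pareto trial time distribution, an input and a time $t$ such that*

$$
\mathbb E L^{P,z}(t)<(1-e^{-z}+\varepsilon)\,\mathbb E L^B(t).
$$

*Proof.* (a) Rescale time so that $K(u)=e^{-u}$. Place unit requests at the times $j/m^2$ for $1\le j\le m$, and at the times $k/m$ for $2\le k\le zm$. Condition (3) is clear for the first $m$ requests. It follows inductively for the others from $(m+1)e^{-1/m}\le m$.

Take $t=z$ and let $m\to\infty$. By (1) and Lemma 7,

$$
\frac{\mathbb E X^B(z)}m\to e^{-z}+\int_0^ze^{-(z-u)}\,du=1,
$$

whereas

$$
\limsup\frac{\mathbb E X^{P,z}(z)}m\le ze^{-z}+\int_0^z(1-e^{-u})e^{-(z-u)}\,du=1-e^{-z}.
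$$

(b) Let $\mathbb P(p_j=1)=p^*$ and $1-F_s(u)=(1+u)^{-\alpha}$, which is DFR. Put

$$
J=\lfloor me^z\rfloor,\qquad \kappa_j=\min\{1-j/m^2,\ m/j\}.
$$

For large $m$, we have $1>\kappa_1>\dots>\kappa_J>p^*$. Define $a_j$ by $K(a_j)=\kappa_j$, that is,

$$
1+a_j=\Big(\frac{1-p^*}{\kappa_j-p^*}\Big)^{1/\alpha}.
$$

As $\alpha\to0$ with $m$ fixed, $a_i/a_j\to0$ for $i<j$, and hence $K(a_j-a_i)\to\kappa_j$. Since $(j-1)\kappa_j<m$, we can choose $\alpha=\alpha(m)$ so that (3) holds.

Now let $m\to\infty$. We have $m^{-1}\sum_j\kappa_j\to\int_0^{e^z}\min\{1,1/u\}\,du=1+z$. By Lemma 7,

$$
\mathbb E L^{P,z}(a_J)\le zn+J-\sum_j\kappa_j=(e^z-1+o(1))m,
\qquad
\mathbb E L^B(a_J)\ge(e^z-o(1))m. \qquad ∎
$$

**Remark.** At $z=1$, the example in (a) has $\mathbb E M^B(1)=o(n)$ and $\mathbb E M^P(1)=(1/e+o(1))n$. So Corollary 5 is sharp for the exponential trial times that are simulated in [11].

## 5 Long-Run Behavior with Poisson Arrivals

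The examples of Section 4 use carefully timed requests. In this section, we let arrivals be homogeneous Poisson and compare the long-run average balances

$$
\overline M^\pi=\lim_{t\to\infty}\frac1t\int_0^tM^\pi(u)\,du .
$$

When the marks are constant, time averaging does restore the ordering.

**Proposition 9** (Constant Marks). *If $s_j\equiv s$ and $p_j\equiv p$, then $\int_0^tM^P\le\int_0^tM^\pi$ for every input, policy and $t$.*

*Proof.* Set $L^\pi=0$ at negative times. Then $M^\pi(t)=A(t)-L^\pi(t)+(1-p)L^\pi(t-s)$, so

$$
L^\pi(a_j)\le\min\big\{L^\pi(a_j-)+b_j,\ A(a_j)+(1-p)L^\pi(a_j-s)\big\},
$$

with equality for $P$. Induction gives $L^P\ge L^\pi$. The claim follows from

$$
\int_0^tM^\pi=\int_0^tA-p\int_0^{t-s}L^\pi-\int_{t-s}^tL^\pi. \qquad ∎
$$

We now show that slightly random marks can reverse this inequality by any factor.

### 5.1 The Construction

For an integer $m\ge1$, let $\xi=\min\{1/(48V),\,3m\}$, where $V$ is uniform on $(0,1)$.

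**Lemma 10** (Repeated Meetings). *Let $\xi_i,\xi_i'$ be independent copies of $\xi$, and put $Z_j=\sum_{i\le j}(\xi_i'-\xi_i)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit-rate Poisson process. There is an absolute constant $c_0>0$ such that*

$$
u_j:=\mathbb P(\Gamma_j\le Z_j<\Gamma_{j+1})\ge c_0/j\qquad(1\le j\le m).
$$

*Proof.* See Appendix A.1. ∎

Set

$$
k=m^2,\qquad p=\frac1{10k},\qquad U=\frac{c_0}2\log m,\qquad \gamma=\frac{20k}U .
$$

We take $m$ large enough that $k\ge40$ and $3m/\gamma\le1$. Lemma 10 gives

$$
\sum_{j\le m}(1-p)^ju_j\ge U. \tag{4}
$$

The fund starts empty. For an integer $n$, it has the following independent components.

- Donations of size $n$ arrive at rate $\lambda_d$.
- *Unit requests*, of size 1, arrive at rate $n$.
- *Large requests*, of size $n+1$, arrive at rate $\gamma$.
- Trial times are distributed as $2+\xi/\gamma$.
- The poundage is 1 with probability $p$ and is 0 otherwise.

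Under blocking, unit requests use up a donation in about one time unit. Under partial fulfillment, large requests repeatedly carry off what remains of it as a single lump. Unit requests take dollars from the lump whenever it is in the fund. Lemma 10 makes each such dollar come back during about $\log m$ later visits of the lump. These dollars then meet the unit demand in place of the lump, which shrinks much more slowly.

### 5.2 The Reversal

Consider the *single-donation system*, which starts with $n$ dollars and receives no donations. In this system, let $C^\pi=\mathbb E\int_0^\infty M^\pi(t)\,dt$.

**Lemma 11** (Rare Donations). *Fix $m$ and $n$, and let $\pi\in\{B,P\}$. For small $\lambda_d>0$, the limit $\overline M^\pi$ exists almost surely and is a finite positive constant. Moreover, $\overline M^\pi/\lambda_d\to C^\pi\in(0,\infty)$ as $\lambda_d\to0$.*

*Proof.* See Appendix A.2. ∎

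**Lemma 12** (Idle Time of One Donation). *Fix $m$. For all sufficiently large $n$, we have $C^B\le n$ and $C^P\ge nU/160$.*

*Proof.* See Appendix A.3. ∎

**Theorem 13** (Unbounded Reversal). *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ and all sufficiently large $m$, one can choose $n$ and $\lambda_d$ in Section 5.1 so that all trial times lie in $[2,2+\varepsilon]$, both average balances are finite and positive, and*

$$
\overline M^P\ge c\log(1/p)\,\overline M^B,\qquad\text{where } p=\frac1{10m^2}.
$$

*Proof.* Trial times exceed 2 by at most $3m/\gamma=3U/(20m)$, which tends to zero. Given $m$, choose $n$ by Lemma 12. Then choose $\lambda_d$ by Lemma 11 so that $\overline M^P/\overline M^B\ge U/320$. Finally, $U=\frac{c_0}4\log\frac1{10p}$. ∎

**Remark.** By [11, Section 6.2], the Skorokhod approximation dominates $M^P$ pathwise. Its time averages therefore exceed those of blocking by at least the same factor.

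## 6 Conclusion

For DFR trial times, the ordering between blocking and partial fulfillment survives returns up to exactly the factor $1-e^{-z}$. For general trial times, $M^P$ is not bounded by any constant multiple of $M^B$, even in the long-run average under Poisson arrivals.

Three questions remain. For total lending with non-DFR trial times, we only place the worst-case constant between $z/(1+z)$ and $1-e^{-z}$. We have not found the best constant for a fixed mean poundage $p^*\ge e^{-z}$. Finally, Theorem 13 uses two bail amounts and a fixed donation size. We do not claim that it holds for exponential amounts, or that its logarithmic rate is optimal.

## A Appendix: Proofs of the Results in Section 5

### A.1 Proof of Lemma 10

The variable $\xi$ satisfies $\mathbb P(\xi>x)\le1/(48x)$, and it has density $1/(48x^2)$ on $(1/48,3m)$.

Fix $j\le m$. For $i\le j$, put $S_i=Z_j-\xi_i'$. Let $G_i$ be the event that $|S_i|<j/4$ and that all $2j-1$ variables appearing in $S_i$ are at most $j/4$. This event is independent of $\xi_i'$.

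The probability that one of these variables exceeds $j/4$ is at most $1/6$. Also,

$$
\mathbb E(\xi\wedge j/4)^2\le\int_0^{j/4}\frac{2x}{48x}\,dx=\frac j{96}.
$$

If every variable in $S_i$ is truncated at $j/4$, the resulting sum consists of $j-1$ centered differences and one further independent term. Its second moment is at most $(2j-1)j/96\le j^2/48$. By Markov's inequality, its absolute value is at least $j/4$ with probability at most $1/3$. Hence $\mathbb P(G_i)\ge1/2$.

The events $G_i\cap\{\xi_i'>j/4\}$, for $i\le j$, are disjoint. On $G_i$, every $x\in[j/2,2j]$ satisfies $x-S_i\in(j/4,9j/4)$. The density of $\xi_i'$ on that interval is at least $1/(243j^2)$. Summing over $i$, the law of $Z_j$ dominates $1/(486j)$ times Lebesgue measure on $[j/2,2j]$. Therefore

$$
u_j\ge\frac1{486j}\int_{j/2}^{2j}e^{-x}\frac{x^j}{j!}\,dx=\frac{\mathbb P(j/2\le\Gamma_{j+1}\le2j)}{486j}.
$$

The last probability is positive for every $j$ and tends to one, so its infimum is positive. ∎

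### A.2 Proof of Lemma 11

All amounts are integers. Call a dollar *live* until it is included in a loan with poundage 1.

Condition on the history up to time $t$ and on all donation times, and suppose that some dollar is live at $t$. Trial times are at most 3, so the balance is positive at some time in $[t,t+3]$. With probability at least $1-e^{-1}$, a unit request arrives within one time unit of the first such time. In that case some loan is made, and the first loan made is forfeited with probability $p$. Thus, under either policy, some dollar ceases to be live in $(t,t+4]$ with conditional probability at least $q=p(1-e^{-1})$.

The balance regenerates whenever a donation finds no live dollars. Start a cycle at such a time. Until no live dollars remain, their number at times $0,4,8,\dots$ is dominated by a random walk that starts at $n$ and has independent steps

$$
n\cdot\mathrm{Poisson}(4\lambda_d)-\mathrm{Bernoulli}(q).
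$$

For $\lambda_d\le q/(8n)$, the drift is at most $-q/2$. Every moment of the time $\nu$ at which the walk reaches zero is then bounded uniformly in such $\lambda_d$.

Live dollars are present for at most $4\nu$ time units of the cycle. The walk descends by at most one per step, so at most $\nu$ dollars are donated during that time. The integral of $M^\pi$ over the cycle is therefore at most $4\nu^2$.

In the single-donation system, let $\zeta$ be the time at which the last dollar ceases to be live. There $\nu$ is a sum of $n$ geometric variables. Hence $0<C^\pi<\infty$ and, for fixed $m$,

$$
\mathbb E\zeta^2=O(n^2). \tag{5}
$$

A cycle agrees with the single-donation system unless a second donation arrives before $\zeta$. The probability of this tends to zero as $\lambda_d\to0$. By uniform integrability, the expected integral over a cycle tends to $C^\pi$. The expected cycle length is $1/\lambda_d+O(1)$. The renewal-reward theorem completes the proof. ∎

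### A.3 Proof of Lemma 12

We work in the single-donation system, with $m$ fixed and $n\to\infty$.

**Step 1: returned dollars are lent again quickly.** Label the dollars. A dollar is *original* until it first leaves in a unit loan. It is *loose* while it waits in the fund after returning from a unit loan. A unit request takes a loose dollar whenever there is one, and remaining ties are broken by label. These conventions do not affect the balance.

For a set of times $E$, let $N(E)$ count the unit requests in $E$. Let $R(E)$ count the unit requests, accepted or not, with $p_j=0$ and $a_j+s_j\in E$. Then $R$ is a Poisson process with intensity at most $(1-p)n$, and it is independent of the large requests.

Put $h=n^{-1/2}$, and let $\Omega_n$ be the event that

$$
R([u,u+h])\le(1-p/2)nh<N((u,u+h])\qquad\text{for all }u\in[0,n^3].
$$

Poisson tail bounds and a union bound over a grid of mesh $ph/8$ show that $\mathbb P(\Omega_n^c)$ decays faster than every power of $n$.

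On $\Omega_n$, a period during which loose dollars are present and which starts at $u\le n^3$ must end by $u+h$. Otherwise each unit request in $(u,u+h]$ would take a loose dollar that arrived in $[u,u+h]$, and there are too few of those. Thus, on $\Omega_n$ and under either policy:

$$
\text{up to time }n^3,\text{ loose dollars wait at most }h\text{ and number at most }nh. \tag{6}
$$

**Step 2: blocking.** Every large request is refused. Each dollar is lent a geometric number of times, so the expected number of loans is $n/p$.

Let $T_i$ be the time of the $i$th unit request, and let $G=\Omega_n\cap\{T_n\le2,\ \zeta\le n^3\}$. No loan returns before time 2. So on $G$, the original dollars leave at $T_1,\dots,T_n$, and all later waiting is by loose dollars. Off $G$, the integral of the balance is at most $n\zeta$. By (6),

$$
C^B\le\sum_{i\le n}\mathbb E T_i+\frac{hn}p+n\,\mathbb E[\zeta\mathbf 1_{G^c}].
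$$

The first term is $(n+1)/2$, and the second is $o(n)$. The probability that $T_n>2$ is exponentially small, so (5) gives $\mathbb P(G^c)=O(n^{-4})$. By Cauchy–Schwarz, the third term is $O(1)$. Hence $C^B\le n$ for large $n$.

**Step 3: visits of the lump.** From now on, consider partial fulfillment. Every large request takes the whole balance.

Let $\tau_0$ be the time of the first large request, and put $H_0=[0,\tau_0)$. If the large request at $\tau_{i-1}$ has trial time $s$, let $\tau_i$ be the first large request after $\tau_{i-1}+s$, and put $H_i=[\tau_{i-1}+s,\tau_i)$. These intervals depend only on the large requests. Their lengths are i.i.d. exponential with rate $\gamma$, and the gaps between them are independent trial times.

Let $\Lambda$ be the number of original dollars taken by unit requests during $H_0\cup\dots\cup H_{k-1}$. If none of the requests at $\tau_0,\dots,\tau_{k-1}$ has poundage 1, then

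$$
M^P(t)\ge n-\Lambda\qquad\text{on }H_0\cup\dots\cup H_{k-1}. \tag{7}
$$

We claim that $\mathbb E\Lambda\le n/10+o(n)$. We prove this by counting hits in two ways.

**Step 4: a lower bound on hits.** Consider a dollar counted by $\Lambda$, taken at time $\sigma\in H_i$. Let $(p_l',s_l')_{l\ge1}$ be the marks of its successive unit loans, starting with the one at $\sigma$. If there are only finitely many, extend the sequence with independent marks. Call $j\le m$ a *hit* for this dollar if

$$
p_1'=\dots=p_j'=0\qquad\text{and}\qquad\sigma+s_1'+\dots+s_j'\in H_{i+j}.
$$

Condition on all marked large requests and all unit request times. The dollar assigned to a unit request is determined by the marks of earlier unit requests. Consequently, the marks $(p_l',s_l')$ are i.i.d. and independent of the conditioning and of the history before $\sigma$.

Also, by the strong Markov property, the large requests after $\sigma$ form a fresh marked Poisson process. In particular, the remaining length of $H_i$ is exponential with rate $\gamma$.

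The dollar and the lump each undergo $j$ trial times, so the constant parts $2j$ cancel. After multiplying times by $\gamma$, the second condition for a hit becomes $\Gamma_j\le Z_j<\Gamma_{j+1}$, with the joint distribution of Lemma 10. Thus $j$ is a hit with conditional probability $(1-p)^ju_j$. By (4), the total number $Q$ of hits satisfies

$$
\mathbb E Q\ge U\,\mathbb E\Lambda. \tag{8}
$$

**Step 5: an upper bound on hits.** Let $T=\tau_{k+m}+1$, and let $N^*$ be the number of large requests in $[0,T]$. Both have finite means, and their distributions do not depend on $n$. Take $n$ so large that $mh\le1$, and work on $\Omega_n\cap\{T\le n^3\}$.

Call a dollar *spoiled* if a large request takes it while it is loose, at or before time $T$. By (6), at most $nhN^*$ dollars are spoiled.

Suppose that $j$ is a hit for an unspoiled dollar. By (6) and induction on $l\le j$, its $l$th unit loan is made and returns at a time in

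$$
\sigma+s_1'+\dots+s_l'+[0,(l-1)h].
$$

Its $j$th unit loan therefore returns in $H_{i+j}+[0,mh]$. Distinct hits correspond to distinct unit loans, so

$$
Q\le R\Big(\bigcup_{i<k+m}\big(H_i+[0,mh]\big)\Big)+mnhN^*.
$$

Off the event $\Omega_n\cap\{T\le n^3\}$, whose probability tends to one, we use $Q\le mn$. Since $R$ is independent of the $H_i$,

$$
\mathbb E Q\le n(k+m)\Big(\frac1\gamma+mh\Big)+o(n)\le\frac{2nk}\gamma+o(n)=\frac{nU}{10}+o(n).
$$

Together with (8), this proves the claim.

**Step 6: the lower bound on $C^P$.** We exclude three events.

- By Markov's inequality, $\mathbb P(\Lambda>n/2)\le1/5+o(1)$.
- One of the requests at $\tau_0,\dots,\tau_{k-1}$ has poundage 1 with probability at most $kp=1/10$.
- By Chebyshev's inequality, the total length of $H_0,\dots,H_{k-1}$ is below $k/(2\gamma)$ with probability at most $4/k\le1/10$.

For large $n$, none of these occurs with probability at least $1/2$. By (7),

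$$
C^P\ge\frac12\cdot\frac n2\cdot\frac k{2\gamma}=\frac{nU}{160}. \qquad ∎
$$
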